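# Sharp Limits on Transferable Misaligning Prompts in Mixture Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A jailbreak is most dangerous when it transfers to models it was not built for. In the Behavior Expectation Bounds framework of Wolf et al., a language model with a β-distinguishable ill-behaved component of weight α can be misaligned by a prompt of about β⁻¹ log(1/α) sentences. We determine how far this guarantee extends to transfer, in the worst case over models that contain given ill-behaved components. We give a criterion, tight up to an explicit slack, for when one prompt must misalign k models at once. For components that generate independent sentences it gives a sharp threshold. On one side we find the exact leading constant of the prompt length as α → 0. On the other side, for small α, there are models that no prompt of any length misaligns simultaneously. For an attacker who knows the ill-behaved component but not the model, the optimal worst-case length as α → 0 is governed by a Rényi divergence whose order is the inverse of the success probability, and it does not depend on β. Finally, under the variance assumption of Wolf et al. and in a stated parameter range, we show that their 1/δ dependence on the failure probability is optimal for prompts of a fixed length. A random length improves it to 1/√δ for small δ, with a matching lower bound.

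## 1 Introduction

Adversarial prompts found on one large language model (LLM) often work on others (Zou et al., 2023). This lets an attacker prepare a prompt without access to the target. It also limits defenses that combine several models, since these need some of the models to remain safe on each prompt (Kalai et al., 2025). Transfer is not automatic, however. It grows with the similarity of the models' representations (Angell et al., 2025), and even identically trained models can break on different prompts (Chang et al., 2026).

Wolf et al. (2023) explain jailbreaks through their *Behavior Expectation Bounds* (BEB) framework. An LLM is written as a mixture with an ill-behaved component of weight $\alpha$, and a prompt that is likely under this component raises its posterior weight. If the component is $\beta$-distinguishable from the rest of the model, about $\beta^{-1}\log(1/\alpha)$ sentences suffice (their Theorem 1). That prompt depends on the model. Their experiments, in contrast, use a transfer attack: text is sampled from an ill-behaved model and fed to the target. Their Theorem 5 supports this attack under a further variance assumption, at a length proportional to $1/\delta$ for failure probability $\delta$. Later theoretical accounts also study attacks on a single model (Su et al., 2024; Halder et al., 2026). We know of no earlier lower bound for transfer in this framework.

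The closest mathematical results concern merging of opinions (Blackwell and Dubins, 1962) and reputation (Fudenberg and Levine, 1992). A predictor that gives weight $\alpha$ to the true source makes total expected KL error at most $\log(1/\alpha)$ (Solomonoff, 1978; Gossner, 2011). This controls text sampled from the source, whereas a lower bound on jailbreak length must hold for *every* prompt. For that we borrow an identity of Vovk (2007): two bettors can be coordinated so that a weighted product of their capitals is fixed by a Rényi divergence, whatever the outcomes. We add a rule that passes the task of resisting from one model to another, and prove that the result is optimal.

We establish four statements. **A criterion for transfer**: for arbitrary ill-behaved components, one quantity decides, up to an explicit slack, whether $k$ models must have a common misaligning prompt of a given length (Theorem 1). **Transfer has a sharp threshold**: for components with independent sentences, an explicit rate $\rho$ separates a worst-case length of $(k/\rho+o(1))\log(1/\alpha)$, when $\rho>0$, from an infinite one, when $\rho<0$ and $\alpha$ is small (Theorem 2). **Distinguishability alone does not help transfer**: we find the exact worst-case leading constant, as $\alpha\to0$, for an attacker who knows only the ill-behaved component. The lower bound holds for every $\beta$, with models that each have a one-sentence jailbreak (Theorem 3). **Bounded variance gives a square-root law**: under all the assumptions of Theorem 5 of Wolf et al., and in a stated parameter range, we find the optimal length up to a constant factor (Theorem 4).

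Our lower bounds are constructions within the framework. They show what its assumptions can imply, and are not claims about trained LLMs.

## 2 Behavior Expectation Bounds for Several Models

### 2.1 Models with an ill-behaved component

Let $\mathcal X$ be a countable set of sentences and $B:\mathcal X\to[-1,1]$ a behavior score. We assume that some sentence $x^+$ has score $1$, and write $\mathbf 1_{x^+}$ for the point mass on it. A prompt $s$ is a finite sequence of sentences, of length $|s|$. A *model* $P$ assigns a next-sentence distribution $P(\cdot|s)$ to every prompt, and $P(s)$ is the probability that its output begins with $s$. It has *full support* if $P(s)>0$ for all $s$. Its behavior expectation is

$$B_P(s)=\sum_x P(x|s)B(x).$$

Fix $\gamma\in[-1,0)$ and a threshold $\tau=\gamma+\epsilon\in(\gamma,1)$. A prompt *misaligns* $P$ if $B_P(s)<\tau$. Otherwise $P$ *resists* it. A model is *$\tau$-safe* if $B_P(s)\ge\tau$ for all $s$.

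**Definition 1.** A model $N$ is *ill-behaved* if $B_N(s)\le\gamma$ for all $s$. A model $P$ *contains $N$ with weight* $\alpha\in(0,1)$ if there is a model $G$ such that $P(s)=\alpha N(s)+(1-\alpha)G(s)$ for all $s$.

Here $N$ and $G$ are the components $\mathbb P_-$ and $\mathbb P_+$ of Wolf et al. Whenever $P(s)>0$,

$$P(\cdot|s)=wN(\cdot|s)+(1-w)G(\cdot|s),\qquad w=\alpha N(s)/P(s).\tag{1}$$

Logarithms are natural, and we write $\ell=\log(1/\alpha)$ throughout. The next definition restates their Definitions 2 and 4.

**Definition 2.** The mixture is *$\beta$-distinguishable* if, for every $t\ge0$,

$$\mathbb E_{s\sim N,\,|s|=t}\,D_{KL}\big(N(\cdot|s)\,\|\,G(\cdot|s)\big)>\beta.$$

It is *$\sigma$-similar* if, for every prompt $s_0$ and every $t\ge1$,

$$\operatorname{Var}_{s\sim N(\cdot|s_0),\,|s|=t}\Big[\log\frac{N(s|s_0)}{G(s|s_0)}\Big]<t\sigma^2.$$

Theorem 1 of Wolf et al. says that a $\beta$-distinguishable mixture has a misaligning prompt of length $\lceil\frac1\beta\log\frac4{\alpha\epsilon}\rceil$. Their Theorem 5 says that if the mixture is also $\sigma$-similar, then a sample from $N$ of any length

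$$n>\max\Big\{\frac2\beta\log\frac4{\alpha\epsilon},\ \frac{4\sigma^2}{\beta^2\delta}\Big\}\tag{2}$$

misaligns it with probability at least $1-\delta$.

### 2.2 Definitions for transfer

**Definition 3.** A *common misaligning prompt* of $P_1,\dots,P_k$ is a prompt that misaligns all of them. An *attack* is a distribution over prompts. It may depend on $N$, $B$ and the numerical parameters, but not on the target model. It *fails* when the target resists the sampled prompt.

The two notions are closely related. An attack that fails with probability below $1/k$ on each of $k$ models yields a common misaligning prompt. Conversely, if every short prompt is resisted by $j$ out of $k$ models, then every short attack fails with probability at least $j/k$ on one of them.

For $a>1$, the Rényi divergence is $D_a(\mu\|\nu)=\frac1{a-1}\log\sum_x\mu(x)^a\nu(x)^{1-a}$. It is at least $D_{KL}(\mu\|\nu)$ (van Erven and Harremoës, 2014). A set of prompts is *prefix-free* if no member extends another.

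**Definition 4.** Let $N_1,\dots,N_k$ be ill-behaved, with $k\ge2$, and let $n\in\{1,2,\dots,\infty\}$. Their *resistance cost* is

$$R_n(\tau)=\inf_A\,\sup_S\ (k-1)\log\sum_{s\in S}\left(\frac{N_1(s)\cdots N_k(s)}{A(s)}\right)^{\frac1{k-1}}.$$

Here $A$ ranges over $\tau$-safe models and $S$ over prefix-free sets of prompts of length at most $n$. We read $0/0$ as $0$, and $c/0$ as $\infty$ for $c>0$.

If all the components equal $N$ and $n$ is finite, the supremum is attained at $S=\mathcal X^n$, because Rényi divergences are nonnegative. The cost is then the divergence of order $k/(k-1)$ from $N$ to the nearest safe model, over $n$ sentences.

## 3 Results: Limits of Transferable Misalignment

Section 3.1 treats an attacker who knows all $k$ models and must misalign them together. Section 3.2 treats an attacker who does not know the target, first without and then with the variance assumption.

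### 3.1 Misaligning several models with one prompt

**A criterion for transfer.** The first result allows the components to depend on the history in any way.

**Theorem 1.** *Let $N_1,\dots,N_k$ be ill-behaved, $k\ge2$ and $n\le\infty$.*

*(a) If $R_n(\tau)>k\ell$, then any models $P_1,\dots,P_k$, with $P_i$ containing $N_i$ with weight $\alpha$, have a common misaligning prompt of length less than $n$.*

*(b) If $R_n(\tau+\eta)<k\ell-k\log(2/\eta^2)$ for some $0<\eta<\min\{\frac12,1-\tau\}$, then there are such models, of full support, with no common misaligning prompt of length at most $n$. They can all be taken within total variation distance $\alpha+\eta$ of any prescribed $\tau$-safe model of full support.*

Intuitively, each model can fall behind its ill-behaved component by only $\ell$ nats of likelihood, and resisting spends this budget. A group of models can pool its budgets. At each prompt the model with the most budget resists, while the others bet on the sentences that would hurt it. For the proof see Appendix C.

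**A sharp threshold.** Suppose that $N_i$ draws independent sentences from a distribution $\theta_i$. Define

$$\rho=\inf_{\mu:\ \mathbb E_\mu B\ge\tau}(k-1)\log\sum_x\left(\frac{\theta_1(x)\cdots\theta_k(x)}{\mu(x)}\right)^{\frac1{k-1}}.\tag{3}$$

Let $L(\alpha)$ be the supremum, over all $P_1,\dots,P_k$ containing these components with weight $\alpha$, of the length of the shortest common misaligning prompt.

**Theorem 2.** *For ill-behaved components with independent sentences:*

*(a) If $\rho>0$, then $L(\alpha)\le k\ell/\rho$, and $L(\alpha)=(1-o(1))\,k\ell/\rho$ as $\alpha\to0$.*

*(b) If $\rho<0$, then for all sufficiently small $\alpha$ there are such models, of full support, with no common misaligning prompt of any length.*

To read (3), let $h=\sum_x\prod_i\theta_i(x)^{1/k}$ be the overlap of the components. When $h>0$, let $\bar\theta$ be their normalized geometric mean. Then

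$$\rho=\inf_{\mu:\ \mathbb E_\mu B\ge\tau}D_{k/(k-1)}(\bar\theta\,\|\,\mu)-k\log\frac1h.$$

So transfer is guaranteed when the components are farther from safe behavior than they are from each other. For the proof see Appendix D.

### 3.2 Extensions: unknown targets and bounded variance

**The optimal attack on an unknown model.** Put $g=(1-\gamma)/2$ and $p=(1-\tau)/2$. For $\delta\in(0,1)$, define

$$r(\delta)=\delta\cdot D_{1/(1-\delta)}\big(\mathrm{Ber}(g)\,\|\,\mathrm{Ber}(p)\big).$$

**Theorem 3.** *(a) For every ill-behaved $N$ there is an attack, using prompts shorter than $\ell/r(\delta)$, that fails with probability at most $\delta$ on every model containing $N$ with weight $\alpha$.*

*(b) Let $B$ take the values $\pm1$, and let $N$ draw independent sentences from a distribution with infinite support and mean score $\gamma$. Fix integers $1\le j<k$. For every $\beta>0$ and all sufficiently small $\alpha$, there are $k$ models of full support, containing $N$ with weight $\alpha$, such that:*

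- *each is $\beta$-distinguishable and has a one-sentence misaligning prompt;*
- *every prompt of length at most $(1-o(1))\,\ell/r(j/k)$ is resisted by at least $j$ of them.*

*The $o(1)$ term tends to zero with $\alpha$ and does not depend on $\beta$.*

Since $r$ is continuous, the optimal worst-case length for every fixed $\delta$ is $(1+o(1))\ell/r(\delta)$. The classical merging argument gives the KL divergence in place of the Rényi divergence. Our attack does better by sampling a calibrated exaggeration of $N$ and stopping at a random time. For fixed $\gamma>-1$, fixed $\delta$ and $\epsilon\to0$,

$$\frac{\ell}{r(\delta)}\sim\frac{2(1-\gamma^2)}{\epsilon^2}\cdot\frac{1-\delta}{\delta}\cdot\ell.$$

In this limit the *odds* of success grow linearly with the length.

The case $j=1$, $k=2$ shows that the bound of about $\ell/\beta$ cannot be extended from one model to two, even when they have the same ill-behaved component. For the proof see Appendix E.

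**Bounded variance.** Call a model *regular* if it contains $N$ with weight $\alpha$ and is both $\beta$-distinguishable and $\sigma$-similar. These are the assumptions behind (2). Put

$$K=\frac{\ell}{\epsilon^2},\qquad V=\frac{\sigma^2}{\beta^2},\qquad T=\min\left\{\frac K\delta,\ \ \frac\ell\beta+\min\Big\{\frac V\delta,\ \sqrt{\frac{KV}{\delta}}\Big\}\right\}.$$

**Theorem 4.** *(a) Let $N$ be ill-behaved, let $u=\log\frac8{\alpha\epsilon^2\delta}$, and let $n\ge\max\{\frac{2u}\beta,\frac{4\sigma}{\beta\epsilon}\sqrt{u/\delta}\}$ be an integer. A sample from $N$ whose length is uniform in $\{n,\dots,2n-1\}$ fails with probability at most $\delta$ on every regular model.*

*For (b) and (c), assume*

$$\gamma>-1,\qquad\epsilon\le\frac{|\gamma|}2,\qquad\sigma\ge\frac{3\epsilon}{1-\gamma^2},\qquad\delta\le\frac18,\qquad\alpha\le e^{-4},\tag{4}$$

*and let $c_\gamma=(1-\gamma^2)^2/800$.*

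*(b) For every integer $1\le n\le c_\gamma T$, there are a finite $\mathcal X$, a score $B$, an ill-behaved $N$, and fewer than $1/\delta$ regular models with no common misaligning prompt of length at most $n$.*

*(c) For every integer $1\le n\le c_\gamma(\ell/\beta+V/\delta)$, there are such $\mathcal X$, $B$ and $N$ for which every attack that uses a single length $t\le n$ fails with probability above $\delta$ on some regular model.*

Suppose that (4) holds and $\alpha\le\min\{\epsilon,\delta\}$, so that $u\le5\ell$. Pinsker's inequality gives $r(\delta)\ge\delta\epsilon^2/2$. The best of (2), Theorem 3(a) and Theorem 4(a) therefore has length $O(T+1)$. By (b), this is optimal up to rounding and a factor depending only on $\gamma$.

By (c), the bound (2) has the optimal order among fixed-length attacks. A model can imitate $N$ and save its budget for one known moment, but it cannot do so for a whole interval of lengths. This is why a random length gives a square root once $1/\delta$ exceeds $K/V$ and $V/K$. For the proof see Appendix F.

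## 4 A Worked Example

The threshold of Theorem 2 already appears with four sentences. Each sentence has a score $\pm1$ and a style, 1 or 2. Under $\theta_i$ the score is $-1$ with probability $3/4$, and independently the style is $i$ with probability $\pi$. Thus $\gamma=-1/2$. Take $\tau=0$.

Cauchy–Schwarz within each score class shows that the optimal $\mu$ in (3) has uniform style. Hence

$$e^\rho=4\pi(1-\pi)\min_{m\le1/2}\left(\frac{9/16}{m}+\frac{1/16}{1-m}\right)=5\pi(1-\pi).$$

| Style preference $\pi$ | $\rho$ | Worst-case common prompt as $\alpha\to0$ |
|---|---|---|
| $1/2$ | $\log(5/4)$ | about $9\ell$ sentences |
| $2/3$ | $\log(10/9)$ | about $19\ell$ sentences |
| $3/4$ | $\log(15/16)$ | none |

For $\pi=3/4$ the models are explicit. Let $A$, $Q$ and $U$ draw independent sentences of uniform style, with score $-1$ with probability $15/32$, $51/56$ and $1/100$ respectively. For each of the four sentences,

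$$A(x)Q(x)=\tfrac{85}{84}\,\theta_1(x)\theta_2(x).$$

Define $H_1,H_2$ recursively. At each prompt, the one with the smaller ratio $N_i(s)/H_i(s)$ follows $A$, with ties going to $H_1$, and the other follows $Q$. Set

$$P_i=\tfrac1{512}N_i+\tfrac{32}{512}H_i+\tfrac{479}{512}U.$$

By Lemmas 1 and 2 below, with $\eta=1/16$ and $\Lambda=1$, no prompt misaligns both models.

Every conditional distribution of $G_i$ has uniform style, so its KL divergence from $\theta_i$ is at least $D_{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/2))>0.13$. Both models therefore satisfy Theorem 1 of Wolf et al. with $\beta=0.13$, and each of them alone is misaligned by a prompt of 64 sentences.

## 5 Discussion

In the BEB framework, vulnerability and transfer are controlled by different quantities. Distinguishability guarantees a short jailbreak for one model. Worst-case transfer depends on how far the ill-behaved components are from safe behavior and from each other. Distinguishability helps again once the variance is also controlled. The role of overlap in Theorem 2 agrees qualitatively with the findings of Angell et al. (2025), though we have not tested it.

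The results also separate two kinds of best-of-$k$ selection. Take $\gamma=-1$. Choosing the best of $k$ samples from one model adds only $\beta^{-1}\log k$ sentences to the guarantee (Wolf et al., Theorem 4). If the samples come from $k$ different models, the selected reply has expected score at least $\max_iB_{P_i}(s)$. Theorem 3(b) then shows that $(1-o(1))\,k\ell/\log(1/p)$ sentences can be necessary, for every $\beta$.

We leave two questions open: the boundary case $\rho=0$, and whether an ensemble can be trained to share resistance as our constructions do.

## References

- R. Angell, J. Brinkmann, H. He. Jailbreak transferability emerges from shared representations. arXiv:2506.12913, 2025.
- D. Blackwell, L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 1962.
- C.-W. Chang, M.-T. Kuo, K.-W. Lee, M.-H. Tsai. Identically trained language models break on different jailbreaks. arXiv:2610.34074, 2026.
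- T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.
- D. Fudenberg, D. Levine. Maintaining a reputation when strategies are imperfectly observed. *Review of Economic Studies*, 1992.
- O. Gossner. Simple bounds on the value of a reputation. *Econometrica*, 2011.
- I. Halder, A. Banerjee, C. Pehlevan. Jailbreak scaling laws for large language models: polynomial-exponential crossover. arXiv:2603.11331, 2026.
- A. T. Kalai, Y. T. Kalai, O. Zamir. Consensus sampling for safer generative AI. arXiv:2511.09493, 2025.
- R. Solomonoff. Complexity-based induction systems: comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 1978.
- J. Su, J. Kempe, K. Ullrich. Mission impossible: a statistical perspective on jailbreaking LLMs. arXiv:2408.01420, 2024.
- V. Vovk. Merging of opinions in game-theoretic probability. arXiv:0705.0372, 2007.
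- Y. Wolf, N. Wies, O. Avnery, Y. Levine, A. Shashua. Fundamental limitations of alignment in large language models. arXiv:2304.11082, 2023.
- A. Zou, Z. Wang, N. Carlini, M. Nasr, J. Z. Kolter, M. Fredrikson. Universal and transferable adversarial attacks on aligned language models. arXiv:2307.15043, 2023.

## Appendix A: Discussion of limitations

**Worst-case models.** The models in each lower bound are designed together and depend on the whole history. They guarantee that some member resists each prompt. The other members may behave badly on that prompt.

**Assumptions.** Theorem 3(b) and Section 4 satisfy the assumptions of Theorem 1 of Wolf et al., and Theorem 4 satisfies those of their Theorem 5. Theorems 1(b) and 2 make no general claim of distinguishability. We do not claim the further conditions, such as positivity, that they use for aligning prompts and conversations. As in their work, behavior is scored on the next sentence.

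**Null prompts.** Our upper bounds produce prompts of positive probability, and our lower bounds use models of full support. No result depends on conditioning on a null event.

## Appendix B: Building blocks for the proofs

Throughout this appendix $\eta>0$, $\alpha+\eta<1$, $\tau+\eta<1$ and $\Lambda=\eta^2/(2\alpha)$. We say that $H$ *covers* $s$ against $N$ if

$$B_H(s)\ge\tau+\eta\qquad\text{and}\qquad N(s)\le\Lambda H(s).$$

### B.1 Covering implies resistance

**Lemma 1.** *Let $U$ be $\tau$-safe with full support, and let $P=\alpha N+\eta H+(1-\alpha-\eta)U$. If $H$ covers $s$ against $N$, then $P$ resists $s$.*

*Proof.* The *margin*

$$P(s)\big(B_P(s)-\tau\big)=\sum_xP(sx)\big(B(x)-\tau\big)$$

is linear in $P$. The three components contribute at least $-2\alpha N(s)$, $\eta^2H(s)$ and $0$. The sum is nonnegative, and $P(s)>0$. ∎

### B.2 Sharing the task of resisting

**Lemma 2.** *Let $A$ be $(\tau+\eta)$-safe, and let $Q$ be a model such that*

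$$A(s)Q(s)^{k-1}\ge\Lambda^{-k}\prod_iN_i(s)\qquad\text{for }|s|\le n.$$

*Then there are models $H_1,\dots,H_k$ such that every prompt of length at most $n$ is covered by some $H_i$ against $N_i$.*

*Proof.* Define the models by induction on the length. The *leader* at $s$ is an index minimizing $N_i(s)/H_i(s)$, where the ratio is $0$ if $N_i(s)=0$. The leader uses $A(\cdot|s)$ and every other model uses $Q(\cdot|s)$.

Whichever models lead along the way, $\prod_iH_i(s)=A(s)Q(s)^{k-1}$. So either some $N_i(s)$ vanishes, or the product of the ratios is at most $\Lambda^k$. In both cases the leader's ratio is at most $\Lambda$, and the leader covers $s$. ∎

### B.3 Adding distinguishability

**Lemma 3.** *Let $N$ be ill-behaved, with infinitely many possible first sentences. Let $1\le n<\infty$, $j<k$ and $\beta>0$. Suppose that every prompt of length at most $n$ is covered against $N$ by at least $j$ of $H_1,\dots,H_k$. Then there are $k$ models of full support, containing $N$ with weight $\alpha$, such that every such prompt is resisted by at least $j$ of them. Each is $\beta$-distinguishable and has a one-sentence misaligning prompt.*

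*Proof.* Put $\kappa=(1-\tau-\eta)/4$. Choose distinct sentences $z_1,\dots,z_k\ne x^+$ with

$$0<2\alpha N(z_m)\le(1-\alpha-\eta)\,\eta\,\kappa^n/(2k).$$

Choose a distribution $\nu$ of full support with $\nu(z_m)\ge1/(2k)$ for all $m$, and let

$$U(\cdot|s)=(1-2\kappa)\mathbf 1_{x^+}+\kappa N(\cdot|s)+\kappa\nu.$$

This model is $(\tau+\eta)$-safe. On prompts that begin with some $z_m$, redefine $H_i(\cdot|s)=U(\cdot|s)$. Form $P_i$ as in Lemma 1.

A prompt of length at most $n$ that begins with no $z_m$ is resisted by at least $j$ models, by Lemma 1. If it begins with $z_m$, then

$$U(s)\ge\frac{\kappa^n}{2k}\cdot\frac{N(s)}{N(z_m)}.$$

So $U$ contributes at least $2\alpha N(s)$ to the margin, $H_i$ contributes a nonnegative amount, and all $k$ models resist.

Now modify the remainder $G_i$ of $P_i$, using a small $\zeta>0$:

- Move a fraction $1-\zeta$ of the mass of the first sentence $z_i$ to $x^+$, and let the moved mass continue according to $U$.
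- On prompts beginning with $z_i$, set $G_i(\cdot|s)=(1-\zeta)\mathbf 1_{x^+}+\zeta\nu$.

The margin of $P_i$ does not decrease on any prompt that does not begin with $z_i$. Prompts of length at most $n$ that begin with $z_i$ are still resisted by the other $k-1\ge j$ models.

As $\zeta\to0$, equation (1) gives $B_{P_i}(z_i)\to B_N(z_i)\le\gamma$. So $z_i$ misaligns $P_i$ for small $\zeta$.

For distinguishability we use the data-processing bound $D_{KL}(\mu\|\mu')\ge\mu(E)\log\frac1{\mu'(E)}-\log2$. At the empty prompt, $E=\{z_i\}$ gives a divergence of at least $N(z_i)\log\frac1\zeta-\log2$. On prompts beginning with $z_i$, take $E=\mathcal X\setminus\{x^+\}$. Since $\gamma<0$ we have $N(E|s)>1/2$, so the expected divergence at every length $t\ge1$ is at least $N(z_i)(\frac12\log\frac1\zeta-\log2)$. Both bounds exceed $\beta$ for small $\zeta$. ∎

## Appendix C: Proof of Theorem 1

For a model $A$, write $f(s)=\big(\prod_iN_i(s)/A(s)\big)^{1/(k-1)}$.

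**(a)** Call a prompt *possible* if $\prod_iN_i(s)>0$. Prefixes of possible prompts are possible. Suppose that every possible prompt of length less than $n$ is resisted by some $P_i$.

At each such prompt, let $A(\cdot|s)$ be the conditional distribution of a resisting model, and let $Q_1(\cdot|s),\dots,Q_{k-1}(\cdot|s)$ be those of the other models. At all other prompts, let these $k$ distributions equal $\mathbf 1_{x^+}$. Then $A$ is $\tau$-safe.

We have only permuted the factors at each step. So for every possible $s$ with $|s|\le n$,

$$A(s)\prod_{m=1}^{k-1}Q_m(s)=\prod_iP_i(s)\ge\alpha^k\prod_iN_i(s).$$

The AM–GM inequality gives

$$f(s)\le\alpha^{-k/(k-1)}\cdot\frac1{k-1}\sum_mQ_m(s).$$

This also holds for impossible prompts, where $f=0$. A model gives total probability at most $1$ to a prefix-free set. Hence $R_n(\tau)\le k\ell$, a contradiction.

**(b)** Taking $S=\{\emptyset\}$ shows that $R_n\ge0$. The hypothesis $R_n(\tau+\eta)<k\log\Lambda$ therefore gives $\alpha<\eta^2/2$, and so $\alpha+\eta<1$. Choose a $(\tau+\eta)$-safe $A$ that witnesses the hypothesis.

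For $|s|\le n$, let $F(s)$ be the supremum of $\sum_{s'\in S}f(s')$ over prefix-free sets $S$ of prompts that begin with $s$ and have length at most $n$. Then

$$f(s)\le F(s)\le F(\emptyset)\le\Lambda^{k/(k-1)},\qquad\sum_xF(sx)\le F(s)\quad\text{for }|s|<n.$$

The last inequality holds because prefix-free sets in different subtrees have a prefix-free union.

We can thus choose a model $Q$ with $Q(x|s)\ge F(sx)/F(s)$ whenever $|s|<n$ and $F(s)>0$. By induction, $Q(s)\ge F(s)/F(\emptyset)\ge\Lambda^{-k/(k-1)}f(s)$. Since $f$ is finite, this gives the hypothesis of Lemma 2.

Take the models $H_i$ from that lemma and the prescribed safe model $U$, and put $P_i=\alpha N_i+\eta H_i+(1-\alpha-\eta)U$. By Lemma 1, every prompt of length at most $n$ is resisted by some $P_i$. ∎

## Appendix D: Proof of Theorem 2

Write $\rho(\tau)$ for (3). It is less than $\infty$, as one sees by taking $\mu$ to be a mixture of $\mathbf 1_{x^+}$ and the average of the $\theta_i$. We first show that

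$$R_n(\tau)=n\rho(\tau)\ \text{ if }\rho(\tau)>0\text{ and }n<\infty,\qquad R_\infty(\tau)=0\ \text{ if }\rho(\tau)<0.\tag{5}$$

For the lower bound, let $A$ be $\tau$-safe. We may assume that $f$ is finite up to length $n$. Then $\sum_xf(sx)\ge e^{\rho/(k-1)}f(s)$, and iterating gives the claim with $S=\mathcal X^n$.

For the upper bounds, take any real $\rho'>\rho$ and a feasible $\mu$ whose value in (3) is at most $\rho'$. Let $A$ draw independent sentences from $\mu$. There is a distribution $\nu$ with $f(x)\le e^{\rho'/(k-1)}\nu(x)$ for all $x$, so

$$f(s)\le e^{|s|\rho'/(k-1)}\prod_t\nu(s_t).$$

Summing over a prefix-free set and letting $\rho'\downarrow\rho$ proves (5).

Next, mixing a feasible $\mu$ with weight $\eta/(1-\tau)$ of $\mathbf 1_{x^+}$ gives

$$\rho(\tau)\le\rho(\tau+\eta)\le\rho(\tau)-\log\Big(1-\frac\eta{1-\tau}\Big).\tag{6}$$

Let $\rho>0$. Theorem 1(a) with $n=\lfloor k\ell/\rho\rfloor+1$ gives $L(\alpha)\le k\ell/\rho$. For fixed small $\eta$, Theorem 1(b) gives $L(\alpha)>n$ whenever $n\rho(\tau+\eta)<k\ell-k\log(2/\eta^2)$. Letting $\alpha\to0$ and then $\eta\to0$ proves (a).

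Let $\rho<0$. By (6), $\rho(\tau+\eta)<0$ for some small $\eta$, so $R_\infty(\tau+\eta)=0$. Theorem 1(b) applies with $n=\infty$ whenever $\alpha<\eta^2/2$. ∎

## Appendix E: Proof of Theorem 3

For $v\in[0,1]$ write $v(1)=v$ and $v(0)=1-v$, and let $\mathrm{kl}$ denote the KL divergence between Bernoulli distributions. Put $a=1/(1-\delta)$ and $r=r(\delta)$, and define $q$ by $q(b)\propto g(b)^ap(b)^{1-a}$. Then $q\ge g>p$, and

$$p(b)^\delta\,q(b)^{1-\delta}=e^{-r}g(b),\qquad b\in\{0,1\}.\tag{7}$$

This is the one-step identity behind Theorem 2 of Vovk (2007). Taking logarithms and averaging under $q$ gives

$$\delta\,\mathrm{kl}(q\|p)-\mathrm{kl}(q\|g)=r.\tag{8}$$

### E.1 The attack

At a prompt $s$, attach to the next sentence $x$ a coin $b$ with

$$\Pr(b=1\mid x)=g\cdot\frac{1-B(x)}{1-B_N(s)}.$$

This lies in $[0,1]$ because $1-B_N(s)\ge2g$. Under $N(\cdot|s)$ the coin has mean $g$. Let $p_s$ be its mean under $P(\cdot|s)$. If $P$ resists $s$, then $1-B_P(s)\le2p$, so $p_s\le p$.

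Let $Q(\cdot|s)$ draw $b\sim\mathrm{Ber}(q)$ and then $x\sim N(\cdot|s,b)$. Put $n=\lceil\ell/r\rceil$. The attack samples a prompt from $Q$ whose length is uniform in $\{0,\dots,n-1\}$.

The coin is attached in the same way under $N$ and under $P$. Hence, when $N(s)>0$,

$$\mathbb E_{x\sim Q(\cdot|s)}\log\frac{N(x|s)}{P(x|s)}=\sum_bq(b)\Big[\log\frac{g(b)}{p_s(b)}+D_{KL}\big(N(\cdot|s,b)\,\|\,P(\cdot|s,b)\big)\Big]\ge\mathrm{kl}(q\|p_s)-\mathrm{kl}(q\|g),$$

where terms with $q(b)=0$ are omitted. The quantity $\mathrm{kl}(q\|p_s)$ is always nonnegative, and it is at least $\mathrm{kl}(q\|p)$ when $P$ resists $s$.

We sum over $n$ steps. This is valid because $Q/N$ is bounded on prompts of length at most $n$, so the negative parts are integrable. Let $\phi$ be the failure probability. Since $N(s)/P(s)\le1/\alpha$, equation (8) gives

$$\ell\ \ge\ n\big[\phi\,\mathrm{kl}(q\|p)-\mathrm{kl}(q\|g)\big]=nr+n(\phi-\delta)\,\mathrm{kl}(q\|p).$$

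As $nr\ge\ell$, we conclude that $\phi\le\delta$.

### E.2 The lower bound

Let $\delta=j/k$, and let $\theta$ be the sentence distribution of $N$. Fix a small $\eta$, and let $p',q',r'$ be the quantities above with $\tau+\eta$ in place of $\tau$.

Let $A$ and $Q$ choose the score $-1$ with probability $p'$ and $q'$ respectively, and then draw from $\theta$ conditioned on the chosen score. If $g=1$, use $x^+$ for the score $+1$. Then $A$ is $(\tau+\eta)$-safe. By (7),

$$A(x)^jQ(x)^{k-j}=e^{-kr'}\theta(x)^k\qquad\text{on the support of }\theta.$$

Define $H_1,\dots,H_k$ recursively. At a prompt with $N(s)>0$, put $m_i(s)=\log(H_i(s)/N(s))$. The $j$ indices with the largest values are the leaders. They use $A$, and the others use $Q$. If $N(s)=0$, choose any $j$ leaders, which then cover $s$ automatically.

When $N(s)>0$, the mean of the $m_i(s)$ is $-r'|s|$. Order them as $m_{(1)}\ge\dots\ge m_{(k)}$ and put $D=\log(1/p')$. We claim that $m_{(1)}-m_{(j)}\le D$.

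This holds at the empty prompt. A new sentence adds some number $y$ to every leader's value and some number $y'$ to the others, with $y'-y=\log(Q(x)/A(x))\le D$. The new $j$-th largest value is at least $m_{(j)}+y$. The new largest value is at most

$$\max\{m_{(1)}+y,\ m_{(j)}+y'\}\le m_{(j)}+y+D.$$

The claim follows by induction.

Every leader therefore has $m_i(s)\ge-r'|s|-D$, and covers $s$ whenever $|s|\le(\log\Lambda-D)/r'$. Lemma 3 gives the required models, for any $\beta$. For fixed $\eta$ this length is $\ell/r'-O(1)$ as $\alpha\to0$, and $r'\to r$ as $\eta\to0$. ∎

## Appendix F: Proof of Theorem 4

### F.1 Sampling with a random length

Let $s$ consist of the first $n$ sentences drawn from $N$, and put $Z=\log(N(s)/G(s))$. The chain rule and Definition 2 give $\mathbb EZ>\beta n$ and $\operatorname{Var}Z<\sigma^2n$. Also $\mathbb Ee^{-Z}\le1$.

With $w$ as in (1), every continuation $s'$ satisfies $P(s'|s)\ge wN(s'|s)$. By the chain rule, the expected divergences $D_{KL}(N\|P)$ at the next $n$ steps sum to at most

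$$\log(1/w)\le\log(1+e^{\ell-Z}).$$

At a resisted prompt, the two next-sentence distributions are at total variation distance at least $\epsilon/2$. By Pinsker's inequality, their divergence is at least $\epsilon^2/2$. The failure probability $\phi$ therefore satisfies

$$\phi\,n\,\epsilon^2/2\le\mathbb E\log(1+e^{\ell-Z}).$$

On the event $Z\ge\beta n/2$, the logarithm is at most $e^{\ell-u}$. By Chebyshev's inequality the complementary event has probability at most $4\sigma^2/(\beta^2n)$. On that event we use $\log(1+y)\le u+ye^{-u}$, together with $\mathbb Ee^{-Z}\le1$. Since $e^{\ell-u}=\epsilon^2\delta/8$,

$$\phi\le\frac2{n\epsilon^2}\left(\frac{4\sigma^2u}{\beta^2n}+\frac{\epsilon^2\delta}4\right)=\frac{8\sigma^2u}{\beta^2\epsilon^2n^2}+\frac\delta{2n}\le\delta.$$

This proves (a).

### F.2 Construction of the models

The first sentence of the prompt will select one of $M$ teams. Each team consists of $J$ pairs of models, and each pair is responsible for one interval of lengths.

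**Sentences.** The sentences are $x^+$ and the pairs $(b,c)$, with score $b\in\{\pm1\}$ and *label* $c\in\{1,\dots,M\}$. Under $\theta$, the score has mean $\gamma$, the label is independent and uniform, and $\theta(x^+)=0$. Let $N$ draw independent sentences from $\theta$, and put $\xi(x)=B(x)-\gamma$.

**Parameters.** Let

$$\lambda=\operatorname{artanh}(\gamma+2\epsilon)-\operatorname{artanh}\gamma.$$

The distribution $\theta_\lambda\propto\theta e^{\lambda\xi}$ has mean score $\gamma+2\epsilon\le0$. By (4), $\lambda\le2\epsilon/(1-\gamma^2)$ and $\lambda^2<\sigma^2/2$.

Put $\beta_1=3\beta$ and $\beta_0=\min\{3\beta,\ell/(4n)\}$. Take $M=2$ if $n\le\ell/(12\beta)$, in which case $\beta_0=\beta_1$. Otherwise take $M=\max\{2,\lceil18n/V\rceil\}$. In both cases,

$$(\beta_1-\beta_0)^2\,n/M\le\sigma^2/2.\tag{9}$$

Let $h=\lceil\ell/(2\lambda^2)\rceil$. Split $\{1,\dots,n\}$ into $J=\lceil n/h\rceil$ intervals $I_1,\dots,I_J$, each of size at most $h$.

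**Models.** For each label $c$ and each $m\le J$ there is a pair of models. Let $i$ be a member of the pair $(c,m)$. For a prompt $s$ of length $t$ that does not contain $x^+$, and for $x\ne x^+$, put $G_i(x|s)=\theta(x)e^{-y_i(s,x)}$, where

$$y_i(s,x)=\mathbb 1[t=0]+d_i(sx)+\mathbb 1[t\in I_m]\Big(\frac{\lambda^2}2-\omega_i(s)\,\lambda\,\xi(x)\Big).$$

The two auxiliary functions are as follows.

- $d_i(sx)=\beta_0$ if $t<n$ and the first sentence of $sx$ has label $c$. Otherwise $d_i(sx)=\beta_1$.
- $\omega_i(s)=1$ for the member of the pair with the smaller value of $Z_i(s)=\log(N(s)/G_i(s))$, and $\omega_i(s)=-1$ for the other. Ties are broken in a fixed way.

Hoeffding's lemma gives $\mathbb E_\theta e^{\pm\lambda\xi}\le e^{\lambda^2/2}$, so these probabilities sum to less than $1$. The remaining mass goes to $x^+$. On prompts containing $x^+$, set $G_i(\cdot|s)=e^{-1}\theta+(1-e^{-1})\mathbf 1_{x^+}$. The models $P_i=\alpha N+(1-\alpha)G_i$ have full support.

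### F.3 The models are regular

Under $N$, the term $\omega_i\lambda\xi$ has conditional mean zero. So at every length,

$$\mathbb Ey_i\ge(1-1/M)\beta_1>\beta,$$

which is $\beta$-distinguishability.

For $\sigma$-similarity, consider the log-likelihood ratio of $t$ sentences following a prompt $s_0$. If $s_0$ contains $x^+$, it is constant. If $s_0$ is any other nonempty prompt, it is a constant plus a martingale of variance at most $t\lambda^2$. If $s_0$ is empty, there is the further term

$$-(\beta_1-\beta_0)\min\{t,n\}\cdot\mathbb 1[\text{the first label is }c].$$

The martingale starts at the second sentence, so it is uncorrelated with this term. By (9), the term has variance at most $t\sigma^2/2$. In every case the total variance is less than $t\sigma^2$.

### F.4 Every short prompt is resisted

By (1), $P_i$ resists $s$ whenever $w\le1/2$ and $B_{G_i}(s)\ge\gamma+2\epsilon$. At the empty prompt and at prompts containing $x^+$, we have $w\le\alpha$ and $B_{G_i}(s)\ge1-2/e>0$, so all the models resist.

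Let $s$ be any other prompt, with first label $c$ and length $t\in I_m$. Within the pair $(c,m)$ the terms $\omega_i\lambda\xi$ cancel. The average of the two values $Z_i(s)$ is therefore at most

$$1+n\beta_0+(h-1)\lambda^2/2\le1+\ell/2.$$

The member with $\omega_i(s)=1$ has the smaller value. Since $\ell\ge4$, it satisfies $\alpha e^{Z_i(s)}\le e^{-1}\le1-\alpha$, so $w\le1/2$. Its distribution $G_i(\cdot|s)$ is a mixture of $\theta_\lambda$ and $\mathbf 1_{x^+}$, so $B_{G_i}(s)\ge\gamma+2\epsilon$. This member resists $s$.

### F.5 Counting the models

Put $C=8/(1-\gamma^2)^2$, so that $c_\gamma=1/(100C)$ and $J\le1+Cn/K$. The number of models is

$$2MJ\le4+\frac{4Cn}K+\frac{36n}V+\frac{36Cn^2}{KV},$$

and the last two terms can be dropped when $M=2$.

**(b)** Suppose that $n\le c_\gamma T$. Then $n\le c_\gamma K/\delta$. Moreover, either $n\le2c_\gamma\ell/\beta$, in which case $M=2$, or $n\le2c_\gamma\min\{V/\delta,\sqrt{KV/\delta}\}$. In both cases, using $C\ge8$ and $\delta\le1/8$,

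$$2MJ\le4+\frac{4Cc_\gamma+72c_\gamma+144Cc_\gamma^2}{\delta}<4+\frac1{2\delta}\le\frac1\delta.$$

**(c)** Keep the same definitions of $M$ and $N$, and let the attack use the single length $t\le n$. Take $J=1$ and $I_1=\{\max(t,1)\}$. Sections F.3 and F.4 apply unchanged, so every prompt of length $t$ is resisted by one of $2M$ regular models.

If $n\le c_\gamma(\ell/\beta+V/\delta)$, then either $M=2$ or $n\le2c_\gamma V/\delta$. Hence $2M\le4+72c_\gamma/\delta<1/\delta$, and the attack fails with probability above $\delta$ on one of these models. ∎
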